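\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ADL}{\ensuremath{\mathrm{ADL}}}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\concepts}{\mathrm{X}}
\newcommand{\roles}{\mathrm{R}}
\newcommand{\id}{\mathtt{id}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ite}[3]{\left(#1\mathbin{?}#2\mathbin{:}#3\right)}
\newcommand{\cond}[3]{[#3]\left(#1\mid #2\right)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof that Aleatoric Description Logic\\
Describes a Probability Space of Functional Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aleatoric description logic interprets concepts and roles as dice. Rolling the dice produces a random
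interpretation of the description logic \ALC\ in which every role is a function. The expressivity theorem of
French and Smoker says that every \ALC\ formula has an aleatoric translation that agrees with it on functional
interpretations, and whose value is the probability that the random interpretation satisfies it. This paper
proves the theorem by one induction, using a decision tree and the chain rule of probability in place of
alternating automata. The translation does not depend on the model, and there is no restriction on the number
of roles, the nesting of quantifiers or the size of the model.
\end{abstract}

\section{Introduction}

A description logic speaks about individuals, the concepts they satisfy and the roles that connect them.
The aleatoric description logic \ADL\ of French and Smoker \cite{FS} makes these facts matters of chance:
a coin decides whether an individual satisfies a concept, and a die decides who fills a role.
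Every occurrence of a symbol calls for a fresh toss, so if $A$ has value $p$ then $A\sqcap A$ has value $p^2$.
It is therefore not obvious that \ADL\ can describe a \emph{single} random world, in which a question asked
twice receives the same answer.

The expressivity theorem \cite[Theorem~5.10]{FS} says that it can. A belief model determines a probability space
of functional interpretations of \ALC. For each \ALC\ formula $\alpha$ there is an \ADL\ formula $\alpha^*$,
equivalent to $\alpha$ on functional interpretations, whose value is the probability of $\alpha$ in that space.
The argument in \cite{FS} converts $\alpha$ to an alternating automaton, minimises the automaton, defines a
measure from its minimal accepted trees, and translates the automaton into \ADL. The correctness of the last
step is sketched.

The proof given here needs none of these steps. The measure is the distribution of the outcome of the dice.
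The formula $\alpha^*$ asks a series of questions of the form ``does $A$ hold at the end of this path of roles?'',
each conditioned on the earlier answers. The point is that these particular conditional probabilities can be
written in \ADL, by recursion on the path. The only result used without proof, beyond elementary probability,
is the existence of product measures.

Sections~\ref{sect:ALC} and~\ref{sect:ADL} recall the two logics, and Section~\ref{sect:express} gives the proof
and compares the definitions with those of \cite{FS}. An appendix, which the proof does not use, treats the other
theorem of \cite{FS}, on the consistency of simple acyclic knowledge bases.

\section{Propositional description logic}\label{sect:ALC}

Fix disjoint sets $\concepts$ of atomic concepts and $\roles$ of roles. The formulas of \ALC\ are
\[
\alpha\ ::=\ \top\mid A\mid \alpha\sqcap\alpha\mid\lnot\alpha\mid\exists\rho.\alpha
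\qquad(A\in\concepts,\ \rho\in\roles),
\]
with $\sqcup$ and $\to$ as the usual abbreviations. An interpretation $\I$ assigns a subset of its domain to each
atomic concept and a binary relation to each role. We write $\I_i\models\alpha$ if $\alpha$ holds at the element $i$,
where $\exists\rho.\alpha$ holds if $\alpha$ holds at some $\rho$-successor. The interpretation is \emph{functional}
if every element has exactly one $\rho$-successor for every $\rho$. Equivalence on functional interpretations is
written $\equiv$.

\begin{definition}
A \emph{test} is a formula $\exists\rho_1.\cdots\exists\rho_n.A$ with $n\ge0$. Its \emph{depth} is $n$. Its \emph{head}
is $\rho_1$ if $n>0$, and $A$ if $n=0$. The \emph{tests of} $\alpha$ are obtained by prefixing each occurrence of an
atomic concept in $\alpha$ with the quantifiers above it, outermost first. The depth of $\alpha$ is the greatest
depth of its tests, or $0$ if it has none.
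\end{definition}

Since successors exist and are unique,
\begin{equation}\label{eq:commute}
\exists\rho.\top\equiv\top,\qquad
\exists\rho.\lnot\beta\equiv\lnot\exists\rho.\beta,\qquad
\exists\rho.(\beta\sqcap\gamma)\equiv\exists\rho.\beta\sqcap\exists\rho.\gamma .
\end{equation}
So on functional interpretations every formula is a Boolean combination of its tests, as observed in
\cite[Section~2]{FS}.

\section{Aleatoric description logic}\label{sect:ADL}

This section recalls the definitions of \cite{FS} that the proof needs.

\subsection{Syntax}

The formulas of \ADL\ are
\[
\alpha\ ::=\ \top\mid\bot\mid A\mid\ite{\alpha}{\alpha}{\alpha}\mid\cond{\alpha}{\alpha}{\rho}.
\]
The last two operators are \emph{if-then-else} and \emph{marginalisation}. Within \ADL, $\alpha\sqcap\beta$ abbreviates
$\ite{\alpha}{\beta}{\bot}$, $\lnot\alpha$ abbreviates $\ite{\alpha}{\bot}{\top}$, and $E_\rho\alpha$ abbreviates
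$\cond{\alpha}{\top}{\rho}$.

\subsection{Probabilistic Semantics}

\begin{definition}\label{def:semantics}
An \emph{aleatoric belief model} $\B$ consists of a non-empty set $I$ of individuals, a number $\ell(i,A)\in[0,1]$ for
each $i\in I$ and $A\in\concepts$, and a discrete probability distribution $\rho(i,\cdot)$ on $I$ for each $i\in I$ and
$\rho\in\roles$. The value of a formula at $i$ is given by $\B_i(\top)=1$, $\B_i(\bot)=0$, $\B_i(A)=\ell(i,A)$ and
\begin{align*}
\B_i(\ite{\alpha}{\beta}{\gamma})&=\B_i(\alpha)\B_i(\beta)+(1-\B_i(\alpha))\B_i(\gamma),\\
\B_i(\cond{\alpha}{\beta}{\rho})&=\frac{\sum_j\rho(i,j)\B_j(\alpha)\B_j(\beta)}{\sum_j\rho(i,j)\B_j(\beta)},
\end{align*}
where $0/0$ is read as $1$.
\end{definition}

In \cite{FS} a distinguished role $\id$ must also satisfy $\id(j,\cdot)=\id(i,\cdot)$ whenever $\id(i,j)>0$.
The proof works with or without this condition, so it is imposed only in the appendix. A functional interpretation
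$\I$ is then itself a belief model $\B^\I$, with $\ell(i,A)=1$ or $0$ according as $A$ holds at $i$ or not, and with
$\rho(i,\cdot)$ concentrated on the $\rho$-successor of $i$. In $\B^\I$ all values are $0$ or $1$, and the operators are
classical: $\ite{\alpha}{\beta}{\gamma}$ has the meaning of the \ALC\ formula
$(\alpha\sqcap\beta)\sqcup(\lnot\alpha\sqcap\gamma)$, and $\cond{\alpha}{\beta}{\rho}$ that of
$\exists\rho.(\beta\to\alpha)$.

\section{Expressivity}\label{sect:express}

This section constructs the probability space, defines the translation, and shows that the two agree.
A random functional interpretation is obtained by starting at an individual, rolling its dice once, and repeating
at each successor with fresh dice.

\begin{definition}\label{def:sampling}
Let $\B$ be a belief model. For every word $w\in\roles^*$ and every $j\in I$, take a die $D_{w,j,\rho}$ with
distribution $\rho(j,\cdot)$ for each role $\rho$, and a coin $C_{w,j,A}$ that shows $1$ with probability $\ell(j,A)$
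for each atomic concept $A$. Each die takes values in the countable support of its distribution, and all dice and
coins are independent. (Any family of probability spaces has a product \cite[Chapter~6]{Kallenberg}.)

Given $i\in I$, put $i_\epsilon=i$ and $i_{w\rho}=D_{w,i_w,\rho}$. The \emph{sampling from} $i$ is the functional
interpretation with domain $\roles^*$ in which the $\rho$-successor of $w$ is $w\rho$, and $A$ holds at $w$ if and only if
$C_{w,i_w,A}=1$. Formulas are evaluated at the root $\epsilon$.

Let $\Omega^{\B_i}$ be the set of interpretations that can arise in this way, let $\hat\beta$ be the set of those
satisfying the \ALC\ formula $\beta$, and let $\mathcal F$ be the family of all sets $\hat\beta$.
\end{definition}

The family $\mathcal F$ is an algebra, because \ALC\ has $\top$, $\lnot$ and $\sqcap$. Each $i_w$ is a random variable with
countably many values, so the event that the sampling satisfies a given test, and hence a given formula, is measurable.
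The sampling therefore has a distribution $\mathcal P^{\B_i}$, which is a probability measure on the $\sigma$-algebra
generated by $\mathcal F$. We abbreviate $\mathcal P^{\B_i}(\hat\beta)$ to $P_i(\beta)$.

\begin{lemma}\label{lem:dice}
For every $i\in I$ and all \ALC\ formulas $\beta$ and $\gamma$:
\begin{enumerate}
\item[(a)] if no test of $\beta$ has the same head as a test of $\gamma$, then $P_i(\beta\sqcap\gamma)=P_i(\beta)P_i(\gamma)$;
\item[(b)] $P_i(A)=\ell(i,A)$ and $P_i(\exists\rho.\beta)=\sum_j\rho(i,j)P_j(\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The test $A$ is decided by the coin $C_{\epsilon,i,A}$. A test with head $\rho$ is decided by $D_{\epsilon,i,\rho}$ and the
dice and coins whose word begins with $\rho$. Different heads thus use disjoint sets of dice and coins, which gives (a).
The dice and coins whose word begins with $\rho$ form a copy of the whole family, independent of $D_{\epsilon,i,\rho}$.
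When $D_{\epsilon,i,\rho}=j$, the subtree at $\rho$ is the sampling from $j$ made with this copy. This gives (b).
\end{proof}

The translation is a decision tree that keeps a record of the answers received so far. A \emph{record} is a
conjunction $h$ of tests and negated tests in which no test is repeated; the empty record is $\top$.
The record $h_\rho$ is what $h$ says about the $\rho$-successor: keep only the conjuncts of the forms $\exists\rho.y$ and
$\lnot\exists\rho.y$, and replace them by $y$ and $\lnot y$. The formula $\tau(\alpha,h)$ below will express the
probability of $\alpha$ given $h$.

\begin{definition}\label{def:tau}
For an \ALC\ formula $\alpha$ and a record $h$, the \ADL\ formula $\tau(\alpha,h)$ is defined as follows.
If every test of $\alpha$ is a test of $h$, then $h$ determines the truth value of $\alpha$ on functional
interpretations, and $\tau(\alpha,h)$ is $\top$ or $\bot$ accordingly. Otherwise let $x$ be the leftmost test of $\alpha$
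that is not a test of $h$, and put
\[
\tau(\alpha,h)=\ite{q}{\tau(\alpha,h\sqcap x)}{\tau(\alpha,h\sqcap\lnot x)},\qquad
q=\begin{cases}
A&\text{if }x=A,\\
\cond{\tau(y,h_\rho)}{\tau(h_\rho,\top)}{\rho}&\text{if }x=\exists\rho.y.
\end{cases}
\]
Finally, let $\alpha^*=\tau(\alpha,\top)$.
\end{definition}

The recursion terminates. The two calls inside $q$ lower the depth of $\alpha\sqcap h$. The other two preserve this
depth and lower the number of tests of $\alpha$ missing from $h$.

\begin{lemma}\label{lem:tau}
For every belief model $\B$, individual $i$, \ALC\ formula $\alpha$ and record $h$,
\[
P_i(h\sqcap\alpha)=P_i(h)\,\B_i(\tau(\alpha,h)).
\]
\end{lemma}

\begin{proof}
We use induction along the recursion, for all individuals at once. If every test of $\alpha$ is a test of $h$,
both sides are $P_i(h)$ or both are $0$. Otherwise, take $x$ and $q$ as in Definition~\ref{def:tau}. We claim that
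\begin{equation}\label{eq:step}
P_i(h\sqcap x)=P_i(h)\,\B_i(q).
\end{equation}
If $x=A$, then no test of $h$ has head $A$, and Lemma~\ref{lem:dice} gives the claim. Suppose that $x=\exists\rho.y$.
Let $g$ be the part of $h$ formed by the conjuncts whose tests do not have head $\rho$. By \eqref{eq:commute},
\[
h\equiv g\sqcap\exists\rho.h_\rho\qquad\text{and}\qquad h\sqcap x\equiv g\sqcap\exists\rho.(h_\rho\sqcap y).
\]
Write $u=\tau(y,h_\rho)$ and $v=\tau(h_\rho,\top)$, so that $q=\cond{u}{v}{\rho}$. By induction, $P_j(h_\rho)=\B_j(v)$ and
$P_j(h_\rho\sqcap y)=\B_j(u)\B_j(v)$ for every $j$. Lemma~\ref{lem:dice} now gives
\[
P_i(h)=P_i(g)\sum_j\rho(i,j)\B_j(v),\qquad
P_i(h\sqcap x)=P_i(g)\sum_j\rho(i,j)\B_j(u)\B_j(v).
\]
By Definition~\ref{def:semantics}, the second sum is $\B_i(q)$ times the first. (If the first is $0$, so is the second.)
This proves \eqref{eq:step}.

It follows that $P_i(h\sqcap\lnot x)=P_i(h)(1-\B_i(q))$. The induction hypothesis for the two branches yields
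\begin{align*}
P_i(h\sqcap\alpha)&=P_i(h\sqcap x\sqcap\alpha)+P_i(h\sqcap\lnot x\sqcap\alpha)\\
&=P_i(h)\bigl[\B_i(q)\,\B_i(\tau(\alpha,h\sqcap x))+(1-\B_i(q))\,\B_i(\tau(\alpha,h\sqcap\lnot x))\bigr]\\
&=P_i(h)\,\B_i(\tau(\alpha,h)).\qedhere
\end{align*}
\end{proof}

Taking the empty record gives the theorem of French and Smoker.

\begin{theorem}\label{thm:main}
From every \ALC\ formula $\alpha$ one can compute an \ADL\ formula $\alpha^*$ with the following properties.
\begin{enumerate}
\item Let $\B$ be any aleatoric belief model and $i$ any of its individuals. Then $\Omega^{\B_i}$ is a set of functional
interpretations, the sets $\hat\beta$ for \ALC\ formulas $\beta$ form an algebra $\mathcal F$ over it, $\mathcal P^{\B_i}$ is a
probability measure on the $\sigma$-algebra generated by $\mathcal F$, and
\[
\mathcal P^{\B_i}(\hat\alpha)=\B_i(\alpha^*).
\]
\item The formula $\alpha^*$ is logically equivalent to $\alpha$ on functional interpretations. That is, for every
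functional $\I$ and every element $i$, the value $\B^\I_i(\alpha^*)$ is $1$ if $\I_i\models\alpha$, and $0$ otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
The space was constructed above, and the equation is Lemma~\ref{lem:tau} with $h=\top$. In $\B^\I$ all dice and coins
are deterministic, so with probability $1$ the sampling from $i$ agrees with $\I_i$ on every test of $\alpha$, and hence
on $\alpha$. The second part therefore follows from the first.
\end{proof}

\subsection{Example}\label{sect:example}

Let $\alpha=\exists\rho.(A\sqcap B)\sqcup\exists\rho.(A\sqcap C)$. Its tests are $\exists\rho.A$, $\exists\rho.B$ and
$\exists\rho.C$. After trivial simplifications,
\[
\alpha^*=\ite{E_\rho A}{\ite{\cond{B}{A}{\rho}}{\top}{\cond{C}{A\sqcap\lnot B}{\rho}}}{\bot}.
\]
If every coin is fair, its value is $\frac12(\frac12+\frac14)=\frac38$, which is the probability of $\alpha$.
For deeper tests the conditioning is nested. Given the record $\exists\rho.\exists\sigma.A$, the test
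$\exists\rho.\exists\sigma.B$ is asked by $\cond{\cond{B}{A}{\sigma}}{E_\sigma A}{\rho}$.

It matters that the tree branches on tests. Branching on the two disjuncts of $\alpha$, as in the two-branch
calculation in the sketch of \cite[Lemma~5.9]{FS}, gives
\[
\ite{E_\rho(A\sqcap B)}{\top}{\cond{A\sqcap C}{\lnot(A\sqcap B)}{\rho}}.
\]
With fair coins this has value $\frac14+\frac34\cdot\frac14=\frac7{16}$, because the last marginalisation tosses $A$ twice.

\subsection{Comparison with the original formulation}

Definition~\ref{def:sampling} formalises the experiment described in \cite{FS}, in which the outcome of every die is
fixed in advance. When there are several roles, two details of the printed definitions have to be corrected to match
that experiment. First, the recursion in \cite[Definition~5.6]{FS} adds the contributions of different roles, which
can give values above $1$; here they multiply, by Lemma~\ref{lem:dice}(a). Second, \cite[Definition~5.2]{FS} names
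nodes by words of individuals, so two roles that draw the same individual share a successor. Here the successors are
kept apart. Otherwise, in a model with one individual and a fair coin $A$, the event
$\exists\rho.A\sqcap\lnot\exists\sigma.A$ would be empty, although independent dice give it probability $\frac14$.

The statement in \cite{FS} calls $\alpha^*$ logically equivalent to $\alpha$ in \ALC. This must refer to functional
interpretations, which are the only ones on which its automata act. Indeed, for
$\alpha=\exists\rho.A\sqcap\exists\rho.\lnot A$ the set $\hat\alpha$ is always empty. Any translation with the first property
in Theorem~\ref{thm:main} thus has value $0$ in every belief model, including those that encode a non-functional
interpretation satisfying $\alpha$.

\section{Related work}

Theorem~\ref{thm:main} is due to French and Smoker \cite{FS}, whose paper also has a workshop version \cite{FSshort}.
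Theirs is the only earlier argument for it that I know. Two of their ideas are retained: if-then-else is used to toss
each coin once, and marginalisation is used to condition a new draw of a successor on what has been learnt about the
previous one. What is added here is the restriction of this knowledge to records, together with the recursive formula
$q$ that carries the conditioning down a path of roles. These make the automata unnecessary.

The operators come from the modal aleatoric calculus of French, Gozzard and Reynolds \cite{FGR}. That paper gives tree
forms for role-free formulas, and notes that $E_\rho v\sqcap\cond{u}{v}{\rho}$ has the same value as
$E_\rho(v\sqcap u)$, which is the identity used to finish the proof of \eqref{eq:step}. Later work includes an
implementation of \ADL\ \cite{Lamont} and a fixed-point extension of its propositional part \cite{French}.

The remaining ingredients are classical. Branching on one Boolean variable at a time is the Boole--Shannon expansion
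\cite{Shannon}, which ProbLog uses, through decision diagrams, to compute probabilities over independent facts
\cite{ProbLog}. Generating a random object bit by bit from conditional probabilities is a standard method; see, for
example, \cite{JVV}. The sampling is a multi-type branching process, and logical properties of the trees produced by
such processes are studied in \cite{CDK}.

\section{Conclusion}

The expressivity theorem rests on one fact: in a sampled functional interpretation, the probability of a test given
the outcomes of finitely many other tests is the value of an \ADL\ formula. A decision tree assembles these conditional
probabilities into the probability of any \ALC\ formula. Lemma~\ref{lem:tau} also gives slightly more than the
theorem, since it expresses the probability of any \ALC\ formula conditioned on any record of positive probability.

\appendix
\section{Reasoning with aleatoric knowledge bases}

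The other theorem of French and Smoker \cite[Theorem~4.8]{FS} puts the consistency of simple acyclic knowledge bases in
PSPACE. This appendix shows that the statement as printed has a short proof, but only because its notion of acyclicity
is very restrictive. Under the weaker notion suggested by the original argument, the problem is EXPTIME-hard.

A \emph{simple knowledge base} consists of a finite T-Book and a finite A-Book. The T-Book has axioms
$C\approx\ite{D}{E}{F}$ and $C\approx\cond{D}{E}{\rho}$ with $C,D,E,F\in\concepts\cup\{\top,\bot\}$, each requiring equal
values at every individual. The A-Book refers to names, which denote sets of individuals closed under $\id$-successors.
An assertion $a:^pC$ requires $E_\id C$ to have value $p$ throughout $a$, and $(a,b):^p\rho$ requires $\rho(i,\cdot)$ to
give $b$ mass $p$ for every $i\in a$. The numbers $p$ are rational. A knowledge base is \emph{consistent} if some belief
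model meets all its requirements.

In \cite[Definition~4.3]{FS}, a T-Book is \emph{acyclic} if there is no sequence of atomic concepts $C_0,\dots,C_n=C_0$ in
which consecutive terms occur in a common axiom, at least one of these axioms being a marginalisation axiom.

\begin{proposition}
With this definition, the consistency of simple acyclic knowledge bases is in PSPACE. This holds when names may be
empty, as in \cite[Definition~4.5]{FS}, and also when they must be non-empty and pairwise disjoint.
\end{proposition}

\begin{proof}
If $C\in\concepts$ occurred in a marginalisation axiom, the sequence $C,C$ would violate acyclicity. So these axioms
contain only constants, and each holds everywhere or nowhere. If $n$ atomic concepts occur in the knowledge base, the
T-Book therefore just says that every vector $\ell(i,\cdot)$ lies in a compact set $S\subseteq[0,1]^n$ defined by quadratic
equations. If names may be empty, consistency means $S\neq\emptyset$. In the other case it means that $S\ne\emptyset$ and:
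\begin{enumerate}
\item for each name $a$, some convex combination of $n+1$ points of $S$ has $C$-coordinate $p$ for every assertion $a:^pC$;
\item there are numbers $m_{a,\rho,b}\ge0$ with $\sum_b m_{a,\rho,b}\le1$ and $m_{a,\id,a}=1$, such that $m_{a,\rho,b}=p$ for
every assertion $(a,b):^p\rho$.
\end{enumerate}
For necessity, choose $i\in a$ and let $m_{a,\rho,b}$ be the mass that $\rho(i,\cdot)$ gives to $b$. The vector
$\sum_j\id(i,j)\ell(j,\cdot)$ lies in the convex hull of $S$, since that hull is compact. By Carath\'eodory's theorem it is a
convex combination of $n+1$ points of $S$.

For sufficiency, give each name $n+1$ individuals labelled by its points, and use the weights as their common
$\id$-distribution. Add an unnamed individual, labelled by a point of $S$, at which every role loops. For $\rho\ne\id$, let
each member of $a$ send mass $m_{a,\rho,b}$ to one member of $b$, for each $b$, and the rest to the unnamed individual.

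The conditions form an existential sentence over the reals of polynomial size. As in \cite{FS}, we conclude with
Canny's theorem that such sentences are decidable in PSPACE \cite{Canny}.
\end{proof}

The argument in \cite{FS} appears to use only the following consequence of acyclicity. Form the least equivalence
relation that identifies atomic concepts occurring in one if-then-else axiom, or as the two arguments of one
marginalisation. For each axiom $C\approx\cond{D}{E}{\rho}$, draw an arrow from the class of $C$ to the class of $D$ and $E$,
ignoring constants. Call the T-Book \emph{stratified} if this graph has no directed cycle.

\begin{proposition}
The consistency of simple stratified knowledge bases is EXPTIME-hard, even when the A-Book is empty.
\end{proposition}

\begin{proof}
The satisfiability of an \ALC\ concept $C$ with respect to a general TBox is EXPTIME-hard \cite{Schild}; see also
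\cite[Chapter~5]{BHLS}. Require $\exists\rho.C$ everywhere, for a fresh role $\rho$, and name subformulas. The question
becomes whether a role-free formula $\Psi$ and equivalences $A_k\leftrightarrow\exists\rho_k.B_k$ ($1\le k\le m$, with
$A_k,B_k$ atomic) can hold at every element of an interpretation. Take distinct fresh roles $\sigma_1,\dots,\sigma_m$, and
let $\Phi$ be the conjunction of $\Psi$ with the formulas
\[
A_k\to\exists\sigma_k.B_k\quad\text{for all }k,\qquad
(A_k\sqcap\exists\sigma_k.B_l)\to A_l\quad\text{whenever }\rho_k=\rho_l .
\]
The answer is yes if and only if $\Phi$ holds everywhere in some functional interpretation. In one direction, let
$\sigma_k$ select a witness for $\exists\rho_k.B_k$ where there is one, and loop elsewhere. In the other, let $\rho$ consist of
the pairs $(j,\sigma_k(j))$ such that $\rho_k=\rho$ and $A_k$ holds at $j$.

Let $V$ consist of the tests $B$ and $\exists\sigma_k.B$, for all $k$ and all atomic $B$ in $\Phi$. Put $N_B=B$. Using fresh
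atomic concepts otherwise, take the following axioms for all such $k$ and $B$ and all $x\in V$:
\[
N_{\exists\sigma_k.B}\approx E_{\sigma_k}B,\qquad
M_{k,x}\approx E_{\sigma_k}N_x,\qquad
M_{k,x}\approx M_{k,x}\sqcap M_{k,x}.
\]
For each $k$, replace each test $x$ in the Boolean combination $\Phi$ by $M_{k,x}$, name the subformulas of the result by
if-then-else axioms, and add $\top\approx\ite{G_k}{\top}{\bot}$, where $G_k$ names the whole. Each $N_x$ is alone in its class.
Arrows lead only from the classes of the $M_{k,x}$ to the $N_x$, and from $N_{\exists\sigma_k.B}$ to $B$. So this T-Book is
stratified, and it has polynomial size.

A functional interpretation in which $\Phi$ holds everywhere gives a model of the T-Book, with $\id$ as the identity.
Conversely, take a model of the T-Book. Every $M_{k,x}$ has value $0$ or $1$ at each individual $i$, so $N_x$ has that same
value at every $j$ with $\sigma_k(i,j)>0$. Let $J$ be the non-empty set of all such $j$, over all $i$ and $k$. At each point of
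$J$ the values of the $N_x$ are Boolean and satisfy $\Phi$. For each $j\in J$ and each $k$, choose a $\sigma_k$-successor $j'$
with $\sigma_k(j,j')>0$; it lies in $J$. As $B$ is constant on the support of $\sigma_k(j,\cdot)$, its value at $j'$ is the
value of $N_{\exists\sigma_k.B}$ at $j$. Hence $\Phi$ holds everywhere in the resulting functional interpretation on $J$.
\end{proof}

\end{document}
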